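# A mesh-independent convergence condition for one-level additive Schwarz methods for quasi-variational inequalities of the second kind

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Badea's additive subspace correction algorithms for quasi-variational inequalities of the second kind. The smooth functional is $\alpha$-strongly convex with a $\beta$-Lipschitz derivative, and $c$ is the coupling constant of the non-differentiable term. The known convergence theorem requires $c/\alpha=O(1/C_0)$, where the stable decomposition constant $C_0$ grows as the domain decomposition is refined. We remove $C_0$ from the convergence condition, without changing the algorithms, when there is a linear admissible decomposition that is stable relative to the unconstrained ones. This applies to one-level finite element methods with nodal constraints, nodal non-differentiable terms and overlaps of uniform width. For these methods, the bound on $c/\alpha$ depends only on $\beta/\alpha$, the number of colors and shape constants. An example in $\mathbf R^6$ shows that the order $1/C_0$ cannot be improved without an additional hypothesis. A relaxed algorithm with a small enough relaxation parameter needs no such hypothesis and converges whenever $c<\alpha$. This also covers the two-level methods.

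**Keywords:** domain decomposition, subspace correction, quasi-variational inequalities, convergence conditions

**AMS subject classification:** 65N55, 65K15, 65N30

## 1 Introduction

The convergence of Schwarz methods for convex minimization is well understood. Badea [1] proved the global convergence of one- and two-level additive methods for variational inequalities of the second kind, and Badea and Krause [3] treated the multiplicative ones. Park [8] interpreted the additive methods as gradient methods and improved their rates. Further refinements, including sharp contraction factors for successive corrections, can be found in [5] and [9]. These analyses rest on the decrease of an energy.

A quasi-variational inequality has no such energy, because its non-differentiable term $\varphi(u,v)$ depends on the unknown $u$. Let $c$ measure this dependence, and let $\alpha$ and $\beta$ be the convexity and smoothness constants of the differentiable term. The problem has a unique solution if $c<\alpha$. The convergence theorem for the additive algorithms, Theorem 4.1 of [1], needs much more. Its condition implies
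$$\frac c\alpha\le \frac{1}{12\,m\,C_0}\,\frac{\alpha}{\beta},\tag{1.1}$$
where $m$ is the number of subspaces and $C_0$ is the stable decomposition constant. For the one-level method with overlap $\delta$, the constant obtained in [1] is $C_0=Cm(1+1/\delta)$. Hence, for a fixed problem with $c>0$, the theorem ceases to apply once the overlap is small.

The convergence conditions free of $C_0$ that we know for this class of problems concern different algorithms. In [2], the first argument of $\varphi$ is frozen during a number of inner iterations that depends on $C_0$. For monotone equations, one can also use a damped Richardson iteration with a fixed linear Schwarz preconditioner, as in [7].

Our main result concerns the algorithms of [1] themselves. Under the hypotheses of that paper, we first weaken (1.1) to $c/\alpha\le (8C_0\sqrt{m\beta/\alpha})^{-1}$. We then introduce a constant $C_*$, which compares a linear decomposition respecting the constraints with the best unconstrained decomposition. In a Hilbert space, we prove geometric convergence if
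$$\frac c\alpha\le\frac1{64\,(\sqrt m+C_*\sqrt{\beta/\alpha})}.\tag{1.2}$$
In a reflexive Banach space the same holds with $\beta/\alpha$ in place of its square root. For one-level methods with overlaps of uniform width, $C_*\le Cm$, where $m$ is the number of colors. Condition (1.2) is then independent of the mesh size, the overlap and the number of subdomains. The orders $1/C_0$ and $1/C_*$ in the two abstract conditions are optimal.

The proof under (1.2) does not look for a contraction at each step. It sums the defects in the energy balance over many iterations and bounds the sum by a discrete $H^{1/2}$ seminorm with respect to the iteration index. Two classical ideas are adapted for this purpose. One is Young's deletion of partition points [10], and the other is Kaplan's use of half-order time derivatives and the Hilbert transform for parabolic equations [6].

Section 2 contains the hypotheses. In Section 3 we recall the algorithms and prove the main theorem. Section 4 shows that its conditions have the optimal order, and gives a relaxed algorithm that converges for all $c<\alpha$. In Section 5 we verify the hypotheses for finite element spaces. For the unrelaxed two-level method, we obtain a mesh-independent condition only when the constraints and the non-differentiability do not affect the coarse corrections. The general two-level case is covered by the relaxed algorithm.

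## 2 General framework

Throughout, $V$ is a reflexive Banach space with closed subspaces $V_1,\dots,V_m$, and $K\subset V$ is nonempty, closed and convex. The functional $F:V\to\mathbf R$ is Gâteaux differentiable, and there are $\alpha,\beta>0$ such that
$$\alpha\|v-w\|^2\le\langle F'(v)-F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|\le\beta\|v-w\|\tag{2.1}$$
for all $v,w\in V$. Writing $D(v,w)=F(v)-F(w)-\langle F'(w),v-w\rangle$, we have
$$\frac\alpha2\|v-w\|^2\le D(v,w)\le\frac\beta2\|v-w\|^2,\qquad \|F'(v)-F'(w)\|^2\le2\beta D(v,w).\tag{2.2}$$
The first two bounds follow by integration. For the third, minimize over $y$ the right side of
$$0\le D(v-y,w)\le D(v,w)-\langle F'(v)-F'(w),y\rangle+\tfrac\beta2\|y\|^2 .$$

The functional $\varphi:K\times K\to\mathbf R$ is convex and lower semicontinuous in its second variable. We assume that, for some $c\ge0$,
$$|\varphi(z,v)-\varphi(z,v')-\varphi(z',v)+\varphi(z',v')|\le c\,\|z-z'\|\,\|v-v'\|\tag{2.3}$$
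for all $z,z',v,v'\in K$. We put
$$\kappa=c/\alpha,\qquad \Lambda=\beta/\alpha,\qquad E(z,v)=F(v)+\varphi(z,v).$$

Given $w,v\in K$, we call $(v_1,\dots,v_m)\in V_1\times\dots\times V_m$ *admissible for $(w,v)$* if
$$w+v_i\in K,\qquad \sum_{i=1}^m v_i=v-w,\qquad \sum_{i=1}^m\varphi(z,w+v_i)\le(m-1)\varphi(z,w)+\varphi(z,v)\tag{2.4}$$
for all $i$ and all $z\in K$. Our first assumption combines Assumption 2.1 and condition (4.3) of [1].

**Assumption 2.1.** *There is $C_0\ge1$ such that every pair $w,v\in K$ has an admissible decomposition with $\sum_i\|v_i\|\le C_0\|v-w\|$.*

The second assumption is used only where it is mentioned.

**Assumption 2.2.** *There are linear maps $P_i:V\to V_i$ and a constant $C_*\ge1$ such that $(P_i(v-w))_{i=1}^m$ is admissible for every pair $w,v\in K$, and*
$$\sum_{i=1}^m\Big\|P_i\sum_{j=1}^m y_j\Big\|^2\le C_*^2\sum_{j=1}^m\|y_j\|^2\qquad\text{for all } y_j\in V_j.\tag{2.5}$$

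The right side of (2.5) contains the norms of the $y_j$, and not the norm of their sum. This is why $C_*$ can stay bounded while $C_0\to\infty$.

**Remark 2.1.** In [1], conditions (2.1) and (2.3) are imposed on each ball of radius $M$, with constants $\alpha_M,\beta_M,c_M$. The convergence condition (4.10) of that paper is required for every $M$, and by its equation (4.27) it implies (1.1) for every $M$.

Suppose that the left side of (2.3) is not identically zero, so that $c_M\ge c_0>0$ for large $M$. Then $c_0\le c_M\le\alpha_M^2/\beta_M\le\alpha_M\le\beta_1$, and the triples $(\alpha_M,\beta_M,c_M)$ stay in a compact subset of $(0,\infty)^3$. Any limit point as $M\to\infty$ gives global constants satisfying (1.1). Thus our setting contains every problem covered by Theorem 4.1 of [1] that does not reduce to a variational inequality.

## 3 Subspace correction algorithms for quasi-variational inequalities

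We consider the problem
$$u\in K:\quad\langle F'(u),v-u\rangle+\varphi(u,v)-\varphi(u,u)\ge0\quad\text{for all }v\in K.\tag{3.1}$$
Let $S(z)$ be the unique minimizer of $E(z,\cdot)$ over $K$. By (2.2),
$$\tfrac\alpha2\|v-S(z)\|^2\le E(z,v)-E(z,S(z))\quad\text{for all }v\in K.\tag{3.2}$$
Adding two instances of (3.2) and using (2.3), we get $\|S(z)-S(z')\|\le\kappa\|z-z'\|$. The solutions of (3.1) are the fixed points of $S$, so there is exactly one if $\kappa<1$.

Fix $0<r\le1$ and put $\tau=r/m$. The following are Algorithms 4.1 and 4.2 of [1].

**Algorithm 3.1.** *Choose $u^0\in K$. Given $u^n$, find for each $i=1,\dots,m$ a correction $w_i^n\in V_i$ with $u^n+w_i^n\in K$ such that*
$$\langle F'(u^n+w_i^n),v_i-w_i^n\rangle+\varphi(z_i^n,u^n+v_i)-\varphi(z_i^n,u^n+w_i^n)\ge0\tag{3.3}$$
*for all $v_i\in V_i$ with $u^n+v_i\in K$, where $z_i^n=u^n+w_i^n$. Then set $u^{n+1}=u^n+\tau\sum_iw_i^n$.*

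**Algorithm 3.2.** *Proceed as in Algorithm 3.1, with $z_i^n=u^n$.*

If $\kappa<1$, the local problems have unique solutions, by the preceding argument applied to $K\cap(u^n+V_i)$. The iterates stay in $K$ because
$$u^{n+1}=(1-r)u^n+\tau\sum_i(u^n+w_i^n).\tag{3.4}$$
We write
$$e_n=E(u,u^n)-E(u,u),\qquad T=\frac{m\Lambda C_0^2}{r}.$$

**Theorem 3.1.** *Let $F$ and $\varphi$ be as in Section 2, and let Assumption 2.1 hold. Let $u^n$ be generated by Algorithm 3.1 or 3.2 from any $u^0\in K$.*

*(i) If $\kappa\le (8C_0\sqrt{m\Lambda})^{-1}$, then*
$$\tfrac\alpha2\|u^n-u\|^2\le e_n\le\Big(1-\frac1{12T}\Big)^ne_0 .\tag{3.5}$$

*(ii) Suppose that Assumption 2.2 also holds. Put $\Gamma=\sqrt m+C_*\sqrt\Lambda$ if $V$ is a Hilbert space, and $\Gamma=\sqrt m+C_*\Lambda$ otherwise. If*
$$\kappa\le\frac1{64\,\Gamma},\tag{3.6}$$
*then*
$$\tfrac\alpha2\|u^n-u\|^2\le e_n\le(18T)^{5/4}\,2^{-n/(20T)}\,e_0 .\tag{3.7}$$

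Condition (1.1) implies the condition in (i). In (ii), the constant $C_0$ affects only the speed of convergence. The rate has the same order in $C_0$ as the one known for variational inequalities [1, 8].

The proof needs two lemmas on finite sequences. The first is Young's argument [10], with the points deleted in random order.

**Lemma 3.1.** *Let $x_0,\dots,x_N\in V$, and let the real numbers $\Xi(k,n)$, $0\le k<n\le N$, satisfy*
$$|\Xi(k,j)+\Xi(j,n)-\Xi(k,n)|\le c\|x_j-x_k\|\,\|x_n-x_j\|\quad\text{for }k<j<n.$$
*Then*
$$\sum_{n=0}^{N-1}\Xi(n,n+1)\le\Xi(0,N)+cW+\frac c2(W_0+W_N),$$
*where*
$$W=\sum_{0<k<n<N}\frac{\|x_n-x_k\|^2}{(n-k)(n-k+1)},\quad W_0=\sum_{0<n<N}\frac{\|x_n-x_0\|^2}{n},\quad W_N=\sum_{0<n<N}\frac{\|x_N-x_n\|^2}{N-n}.$$

*Proof.* Delete the indices $1,\dots,N-1$ in a uniformly random order, and follow the sum of $\Xi$ over consecutive remaining indices. Deleting $j$, whose current neighbors are $k$ and $n$, changes this sum by at most $\frac c2(\|x_j-x_k\|^2+\|x_n-x_j\|^2)$. Charge the two terms to the pairs $(k,j)$ and $(j,n)$.

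The pair $(0,N)$ is never charged. Any other pair is charged at most once, and only if its members are neighbors at some time. For two interior indices at distance $L$, this event has probability $2(L-1)!/(L+1)!=2/(L(L+1))$. If exactly one of the indices is $0$ or $N$, it has probability $1/L$. Taking expectations gives the result. □

We shall use Hardy's inequality [4], which states that the map $(y_j)_{j\ge0}\mapsto(\frac1n\sum_{j<n}y_j)_{n\ge1}$ has norm at most $2$ in $\ell^2$.

**Lemma 3.2.** *Let $G_k$ and $Y_j$ belong to a real Hilbert space, and let $J\ge1$ be an integer. Then*
$$\Bigg|\sum_{\substack{0<k<n<N\\ n-k>J}}\frac{\big(G_k-G_n,\ \sum_{j=k}^{n-1}Y_j\big)}{(n-k)(n-k+1)}\Bigg|\le12\Big(\sum_{k=1}^{N-1}|G_k|^2\Big)^{1/2}\Big(\sum_{j=0}^{N-1}|Y_j|^2\Big)^{1/2}.$$

*Proof.* Let $\eta(L)=1/\max(L,J+1)$. The difference $\eta(L)-\eta(L+1)$ equals $1/(L(L+1))$ for $L>J$ and vanishes otherwise. By telescoping, for $0<k<N$ and $0\le j<N$ the coefficient of $(G_k,Y_j)$ is
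$$\eta(j-k+1)-\eta(N-k)\quad\text{if }j\ge k,\qquad\quad -\eta(k-j)+\eta(k)\quad\text{if }j<k.$$
It suffices to bound the $\ell^2$ operator norm of this scalar matrix by $12$. Since $\eta(L)\le1/L$, the triangular matrices with entries $\eta(N-k)$ and $\eta(k)$ each have norm at most $2$, by Hardy's inequality.

What remains is a section of the Toeplitz matrix with symbol $\sum_{L=1}^N\eta(L)(e^{\mathrm i(L-1)t}-e^{-\mathrm iLt})$. The modulus of this symbol is
$$2\Big|\sum_{L=1}^N\eta(L)\sin\big((L-\tfrac12)t\big)\Big|,$$
and we may take $0<t\le\pi$. The terms with $L\le2/t$ contribute at most $2$ to the sum. Sums of consecutive values of $\sin((L-\frac12)t)$ are bounded in modulus by $1/\sin(t/2)\le\pi/t$. As $\eta$ is nonincreasing, summation by parts bounds the contribution of the other terms by $(t/2)(\pi/t)$. The symbol is therefore bounded by $4+\pi<8$. □

*Proof of Theorem 3.1.* The lower bounds for $e_n$ follow from (3.2). In both cases we have $\kappa\le1/8$.

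**Step 1: estimates for one iteration.** There are $\ell_i^n\in V'$ with $\|\ell_i^n\|\le c\|w_i^n\|$ such that
$$\langle F'(u^n+w_i^n)+\ell_i^n,v_i-w_i^n\rangle+\varphi(u^n,u^n+v_i)-\varphi(u^n,u^n+w_i^n)\ge0\tag{3.8}$$
for all $v_i\in V_i\cap(K-u^n)$. For Algorithm 3.2 we take $\ell_i^n=0$. For Algorithm 3.1, (3.3) and (2.3) show that $w_i^n$ minimizes the convex function
$$v_i\mapsto\langle F'(u^n+w_i^n),v_i\rangle+\varphi(u^n,u^n+v_i)+c\|w_i^n\|\,\|v_i-w_i^n\|$$
over $V_i\cap(K-u^n)$. The last term is continuous on $V$, so the sum rule for subdifferentials provides $\ell_i^n$.

Define
$$\begin{aligned}
g_i^n&=F'(u^n+w_i^n)-F'(u^n)+\ell_i^n,\qquad D_i^n=D(u^n,u^n+w_i^n),\\
s_i^n&=\varphi(u^n,u^n)-\varphi(u^n,u^n+w_i^n)-\langle F'(u^n+w_i^n)+\ell_i^n,w_i^n\rangle,\\
\Delta_n&=\sum_i(s_i^n+D_i^n).
\end{aligned}$$
Taking $v_i=0$ in (3.8) gives $s_i^n\ge0$. Hence, by (2.2),
$$\sum_i\|w_i^n\|^2\le\frac2\alpha\Delta_n,\qquad \|u^{n+1}-u^n\|^2\le\frac{2m\tau^2}\alpha\Delta_n,\qquad\sum_i\|g_i^n\|^2\le2(1+\kappa)^2\beta\Delta_n.\tag{3.9}$$
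We have
$$E(u^n,u^n)-E(u^n,u^n+w_i^n)=s_i^n+D_i^n+\langle\ell_i^n,w_i^n\rangle,\qquad |\langle\ell_i^n,w_i^n\rangle|\le2\kappa D_i^n .$$
By (3.4) and convexity, $E(u^n,u^{n+1})\le E(u^n,u^n)-(1-2\kappa)\tau\Delta_n$. Equivalently,
$$e_{n+1}-e_n+(1-2\kappa)\tau\Delta_n\le\Xi(n,n+1),\tag{3.10}$$
where
$$\Xi(k,n)=\varphi(u,u^n)-\varphi(u,u^k)-\varphi(u^k,u^n)+\varphi(u^k,u^k).$$
By (2.3) and (3.2),
$$|\Xi(k,n)|\le c\|u^k-u\|\,\|u^n-u^k\|\le\kappa(3e_k+e_n).\tag{3.11}$$

Now let $v\in K$, and let $(v_i)$ be admissible for $(u^n,v)$. Summing (3.8) over $i$ and using (2.4), we obtain
$$\langle F'(u^n),u^n-v\rangle+\varphi(u^n,u^n)-\varphi(u^n,v)\le\Delta_n+\sum_i\langle g_i^n,v_i\rangle.\tag{3.12}$$
Take $v=u$ and the decomposition of Assumption 2.1. By (2.2), (2.3) and (3.9),
$$e_n+\frac\alpha2(1-2\kappa)\|u^n-u\|^2\le\Delta_n+(1+\kappa)C_0\sqrt{2\beta\Delta_n}\,\|u^n-u\|.$$
Since $(1+\kappa)^2/(1-2\kappa)\le2$, completing the square gives
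$$e_n\le(1+2\Lambda C_0^2)\Delta_n\le3T\tau\Delta_n.\tag{3.13}$$

**Step 2: proof of (i).** By (3.11), (3.2), (3.13) and (3.9),
$$\Xi(n,n+1)\le\kappa C_0\sqrt{12m\Lambda}\;\tau\Delta_n\le\tfrac12\tau\Delta_n .$$
Then (3.10) gives $e_{n+1}\le e_n-\frac14\tau\Delta_n$, and (3.5) follows from (3.13).

**Step 3: an energy inequality over many iterations.** From now on the hypotheses of (ii) hold, so $\kappa\le1/64$. We claim that, for all integers $0\le a<b$,
$$(1-\kappa)e_b+\frac25\tau\sum_{n=a}^{b-1}\Delta_n\le(1+3\kappa)e_a+\frac{\tau}{60}(b-a)(\Delta_a+\Delta_b),\tag{3.14}$$
and that the last term can be omitted if $b=a+1$. The latter statement follows from (3.10) and (3.11).

After a shift of indices we may take $a=0$ and $b=N$. Put $Q=\sum_{n=0}^{N-1}\Delta_n$. Since
$$\Xi(k,j)+\Xi(j,n)-\Xi(k,n)=\varphi(u^k,u^n)-\varphi(u^k,u^j)-\varphi(u^j,u^n)+\varphi(u^j,u^j),$$
Lemma 3.1 applies with $x_n=u^n$. Summing (3.10) and using (3.11), we get
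$$(1-\kappa)e_N+(1-2\kappa)\tau Q\le(1+3\kappa)e_0+cW+\frac c2(W_0+W_N).\tag{3.15}$$

Equip $V^m$ and its dual with the $\ell^2$ product norms, and put
$$G_n=(g_i^n)_{i=1}^m,\qquad Y_n=\big(P_i(u^{n+1}-u^n)\big)_{i=1}^m .$$
By (3.9) and (2.5),
$$\|G_n\|^2\le2(1+\kappa)^2\beta\Delta_n,\qquad\|Y_n\|^2\le\frac2\alpha C_*^2\tau^2\Delta_n.\tag{3.16}$$

We have two bounds for $\|u^n-u^k\|$ when $k<n$. The first follows from (3.9):
$$(\alpha-c)\|u^n-u^k\|^2\le2m\tau^2(n-k)\sum_{j=k}^{n-1}\Delta_j.\tag{3.17}$$
For the second, write (3.12) at iteration $k$ with $v=u^n$, and at iteration $n$ with $v=u^k$, using the decomposition of Assumption 2.2. Adding the two inequalities and using (2.1), (2.3) and the linearity of the $P_i$, we find
$$(\alpha-c)\|u^n-u^k\|^2\le\Delta_k+\Delta_n+\Big\langle G_k-G_n,\sum_{j=k}^{n-1}Y_j\Big\rangle.\tag{3.18}$$
Let $J=\lfloor1/(\tau\sqrt m)\rfloor\ge1$. We use (3.17) if $n-k\le J$, and (3.18) if $n-k>J$.

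Consider $(\alpha-c)W$. The pairs with $n-k\le J$ contribute at most $2m\tau^2JQ\le2\sqrt m\,\tau Q$. For the other pairs, the terms $\Delta_k+\Delta_n$ contribute at most $2Q/(J+1)\le2\sqrt m\,\tau Q$. If $V$ is a Hilbert space, Lemma 3.2 and (3.16) bound the sum of the bilinear terms by $24(1+\kappa)C_*\sqrt\Lambda\,\tau Q$.

If $V$ is not a Hilbert space, let $Z\subset V$ be the finite-dimensional space spanned by the components of $Y_0,\dots,Y_{N-1}$. The derivative of $F|_Z$ is Lipschitz, so it is differentiable at some point by Rademacher's theorem. By (2.1), the resulting quadratic form defines a Euclidean norm on $Z$ with $\alpha\|y\|^2\le|y|^2\le\beta\|y\|^2$. We apply Lemma 3.2 in $Z^m$ with this norm, to the $Y_j$ and the restrictions of the $G_k$. This costs one more factor $\sqrt\Lambda$. In both cases,
$$(\alpha-c)W\le24(1+\kappa)\Gamma\tau Q.\tag{3.19}$$

Consider next $(\alpha-c)W_0$. The indices $n\le J$ contribute at most $2\sqrt m\,\tau Q$. For $n>J$, the terms $\Delta_0+\Delta_n$ contribute at most $\sqrt m\,\tau(N\Delta_0+Q)$. By the Cauchy–Schwarz and Hardy inequalities and (3.16), the bilinear terms contribute at most
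$$\sum_{0<n<N}(\|G_0\|+\|G_n\|)\,\frac1n\sum_{j<n}\|Y_j\|\le4(1+\kappa)C_*\sqrt\Lambda\,\tau\big(\sqrt{N\Delta_0Q}+Q\big).$$
The sum $W_N$ is treated in the same way, with the order of the indices reversed. Consequently,
$$(\alpha-c)W_0\le(1+\kappa)\Gamma\tau(6Q+2N\Delta_0),\qquad(\alpha-c)W_N\le(1+\kappa)\Gamma\tau(6Q+2N\Delta_N).\tag{3.20}$$

Condition (3.6) gives $\kappa\Gamma(1+\kappa)/(1-\kappa)\le1/60$. By (3.19) and (3.20),
$$cW+\frac c2(W_0+W_N)\le\frac\tau{60}\big(30Q+N(\Delta_0+\Delta_N)\big).$$
Inserting this in (3.15) and using $\frac12-2\kappa\ge\frac25$, we obtain (3.14).

The case $b=a+1$ of (3.14), together with (3.13), gives
$$\tfrac13\tau\Delta_n\le e_n\le3T\tau\Delta_n.\tag{3.21}$$
It also shows that $e_n=0$ implies $e_{n+1}=0$.

**Step 4: the error cannot grow much.** We prove that
$$e_b\le(18T)^{1/4}e_a\qquad\text{for all }a\le b.\tag{3.22}$$
Call an interval $[s,t]$ of integers *balanced* if $\Delta_n\ge\frac12\max(\Delta_s,\Delta_t)$ for all $s<n<t$. If it is balanced and $t-s\ge2$, then
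$$(t-s)(\Delta_s+\Delta_t)\le8\sum_{s<n<t}\Delta_n,$$
so the last term of (3.14) is absorbed by the left side. If $t-s=1$, that term is absent. Hence, on every balanced interval,
$$e_t\le\frac{1+3\kappa}{1-\kappa}\,e_s\le\frac{67}{63}\,e_s\le2^{1/10}e_s .\tag{3.23}$$

To prove (3.22) we may suppose that $e_b>0$, so that $e_n,\Delta_n>0$ for $n\le b$. Let $k$ minimize $\Delta_n$ over $[a,b]$, and put $t_0=b$. As long as $t_j>k$, let $t_{j+1}$ be the largest $n\in[k,t_j)$ with $\Delta_n<\frac12\Delta_{t_j}$, or $t_{j+1}=k$ if there is no such $n$.

The intervals $[t_{j+1},t_j]$ are balanced, and there are at most $1+\log_2(\Delta_b/\Delta_k)$ of them. By (3.23) and (3.21),
$$\frac{e_b}{e_k}\le\Big(\frac{2\Delta_b}{\Delta_k}\Big)^{1/10}\le\Big(18T\frac{e_b}{e_k}\Big)^{1/10},$$
so $e_b/e_k\le(18T)^{1/9}$.

The same construction, started at $a$ and moving to the right, divides $[a,k]$ into at most $1+\log_2(\Delta_a/\Delta_k)$ balanced intervals. It gives $e_k/e_a\le(18T\,e_a/e_k)^{1/10}$, so $e_k/e_a\le(18T)^{1/11}$. Since $\frac19+\frac1{11}<\frac14$, (3.22) follows.

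**Step 5: proof of (ii).** We show that for every $a$ there is an index $n$ with
$$a<n\le a+20T,\qquad\Delta_n\le\tfrac12\Delta_a.\tag{3.24}$$
This is clear if $\Delta_a=0$. Otherwise put
$$A_N=\frac1N\sum_{n=a}^{a+N-1}\Delta_n>0,\qquad N_0=\lceil20T\rceil .$$
Whenever $\Delta_{a+N}>2A_N$, we have $A_{N+1}>\frac{N+2}{N+1}A_N$. The sequence $(\Delta_n)$ is bounded, by (3.21) and (3.22), so this cannot happen for all $N\ge N_0$.

Let $N\ge N_0$ be the first index with $\Delta_{a+N}\le2A_N$. Then $A_{N_0}\le A_N$. Divide (3.14), with $b=a+N$, by $\tau N$ and use (3.21). This gives
$$\Big(\frac25-\frac1{30}\Big)A_N\le\Big(\frac{3(1+3\kappa)}{20}+\frac1{60}\Big)\Delta_a\le\frac{11}{60}\Delta_a .$$
Thus $A_{N_0}\le\frac12\Delta_a$, which proves (3.24).

Given $n$, let $j=\lfloor n/(20T)\rfloor$. By (3.24) there is $k\le n$ with $\Delta_k\le2^{-j}\Delta_0$. Then (3.22) and (3.21) give
$$e_n\le(18T)^{1/4}e_k\le(18T)^{1/4}\,9T\,2^{-j}e_0,$$
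and (3.7) follows. □

## 4 Optimality of the conditions and a relaxed algorithm

The next result shows that neither $1/C_0$ in Theorem 3.1(i) nor $1/C_*$ in Theorem 3.1(ii) can be replaced by a quantity of larger order, whatever the value of $r$. We make no such claim about the dependence on $m$ and $\Lambda$.

**Proposition 4.1.** *Let $0<r\le1$, and let $\varepsilon>0$ be sufficiently small. There is a problem (3.1) in the Euclidean space $\mathbf R^6$, with $m=3$, $\alpha=\beta=1$ and $c=5\varepsilon$, that satisfies Assumptions 2.1 and 2.2 with $C_0=3/\varepsilon$ and $C_*=6/\varepsilon$, and for which Algorithm 3.2 fails to converge to the solution from some $u^0\in K$.*

*Proof.* We regard $V=\mathbf C^3$, with elements $v=(y,x,\zeta)$, as a real Euclidean space. Put $p=-1+3\mathrm i\varepsilon$ and
$$K=\{v:|x|\le\varepsilon|p|\},\qquad V_1=\mathbf C\,(1,\varepsilon,0),\qquad V_2=\{0\}\times\mathbf C^2,\qquad V_3=\mathbf C\,(\varepsilon,0,1).$$
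Let $F(v)=\frac12\|v\|^2$ and $\varphi(z,v)=(Bz,v)$, where $B$ is a complex-linear map with $\|B\|\le5\varepsilon$, chosen below. The unique solution of (3.1) is $u=0$.

Set $P_1=0$, $P_3v=(y,0,y/\varepsilon)$ and $P_2=I-P_3$. The second component of $w+P_i(v-w)$ is that of $w$ or that of $v$, and $\varphi(z,\cdot)$ is linear. Hence this decomposition is admissible. For small $\varepsilon$ we have $\|P_2\|+\|P_3\|\le3/\varepsilon$, which gives the stated values of $C_0$ and $C_*$.

Let $\mu=(e^{\mathrm i\tau\varepsilon}-1)/\tau$. Define $a,b,\xi,q\in\mathbf C$ by the linear system
$$a-\varepsilon\xi=\mu,\qquad(2+\varepsilon^2)\xi=\varepsilon b,\qquad q=(1+\mu)p-(2+\mu)a,\qquad a+b+\varepsilon^2(p-q)=-p.\tag{4.1}$$
It is nonsingular for small $\varepsilon$, and
$$\begin{aligned}
a&=\mathrm i\varepsilon+\tfrac{1-\tau}2\varepsilon^2+O(\varepsilon^3),&b&=1-4\mathrm i\varepsilon+O(\varepsilon^2),\\
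\xi&=\tfrac\varepsilon2+O(\varepsilon^2),&q&=-1-(3-\tfrac32\tau)\varepsilon^2+O(\varepsilon^3).
\end{aligned}$$
In particular, $|p-a|^2=1+(5-\tau)\varepsilon^2+O(\varepsilon^3)$ and $|q|^2=1+(6-3\tau)\varepsilon^2+O(\varepsilon^3)$ are smaller than $|p|^2=1+9\varepsilon^2$. Put
$$u^0=(1,\varepsilon(p-a),0),\quad w_1=a(1,\varepsilon,0),\quad w_2=(0,\varepsilon(q-p+a),\xi),\quad w_3=-\xi(\varepsilon,0,1).$$
Then $u^0$ and all the $u^0+w_i$ belong to $K$.

Define $Bu^0=(b-1,-\varepsilon q,-\xi)$, and let $B$ vanish on the Hermitian orthogonal complement of $u^0$. Since $\|u^0\|\ge1$ and $\|Bu^0\|^2=\frac{69}4\varepsilon^2+O(\varepsilon^3)$, we have $\|B\|\le5\varepsilon$.

Let $\rho=u^0+Bu^0=(b,0,0)-w_2$. The local inequalities (3.3) read $(\rho+w_i,v_i-w_i)\ge0$. They hold for $i=2,3$ because $\rho+w_2\perp V_2$ and, by (4.1), $\rho+w_3\perp V_3$. For $v_1=a'(1,\varepsilon,0)$ with $|p-a+a'|\le|p|$, the last equation of (4.1) gives
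$$(\rho+w_1,v_1-w_1)=-\operatorname{Re}\big(\bar p\,(a'-a)\big)=|p|^2-\operatorname{Re}\big(\bar p\,(p-a+a')\big)\ge0 .$$
So the $w_i$ are the corrections computed by Algorithm 3.2 at $u^0$.

By (4.1), $w_1+w_2+w_3=\mu u^0$, and hence $u^1=e^{\mathrm i\tau\varepsilon}u^0$. All the data are invariant under multiplication by complex numbers of modulus one. Therefore $u^n=e^{\mathrm in\tau\varepsilon}u^0$, and $\|u^n-u\|\ge1$ for every $n$. □

Under Assumption 2.1 alone, a condition free of $C_0$ thus requires a change in Algorithm 3.2. It is enough to update the first argument of $\varphi$ more slowly. The following algorithm is a single-loop counterpart of the inner iterations of [2]. For $\sigma=1$ it is Algorithm 3.2.

**Algorithm 4.1.** *Fix $0<\sigma\le1$ and choose $z^0=u^0\in K$. Given $u^n$ and $z^n$, solve (3.3) with $z_i^n=z^n$ for $i=1,\dots,m$. Then set*
$$u^{n+1}=u^n+\tau\sum_iw_i^n,\qquad z^{n+1}=(1-\sigma)z^n+\sigma u^{n+1}.$$

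For $z,v\in K$ we write $\gamma(z,v)=\big[\frac2\alpha\big(E(z,v)-E(z,S(z))\big)\big]^{1/2}$.

**Theorem 4.1.** *Let $F$ and $\varphi$ be as in Section 2, and let Assumption 2.1 hold. If $\kappa<1$ and $0<\sigma\le(1-\kappa)/(36T)$, the iterates of Algorithm 4.1 satisfy*
$$\|u^{n+1}-u\|\le\Big(1-\frac{(1-\kappa)\sigma}2\Big)^n\Big(\frac{4\|u^0-u\|}{1-\kappa}+\gamma(u^0,u^0)\Big).\tag{4.2}$$

*Proof.* By (3.2), $\|v-S(z)\|\le\gamma(z,v)$. For $w\in K$ and $t=\|w-S(z)\|$, (2.3) and (3.2) give
$$\begin{aligned}
E(z',v)-E(z',w)&\le\tfrac\alpha2\big(\gamma(z,v)^2-t^2\big)+c\|z'-z\|\big(\gamma(z,v)+t\big)\\
&\le\tfrac\alpha2\big(\gamma(z,v)+\kappa\|z'-z\|\big)^2 .
\end{aligned}$$
Hence
$$\gamma(z',v)\le\gamma(z,v)+\kappa\|z'-z\|.\tag{4.3}$$
Next, apply (3.10) and (3.13) to the problem in which the first argument of $\varphi$ is frozen at $z^n$. For this problem $c=0$ and $\Xi=0$, so
$$\gamma(z^n,u^{n+1})\le\Big(1-\frac1{3T}\Big)^{1/2}\gamma(z^n,u^n)\le\Big(1-\frac1{6T}\Big)\gamma(z^n,u^n).\tag{4.4}$$

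Put $x_n=\|z^n-u\|$ and $y_n=\gamma(z^n,u^{n+1})$. Since $S$ is a $\kappa$-contraction,
$$\|u^{n+1}-u\|\le y_n+\kappa x_n,\qquad \|z^{n+1}-z^n\|\le\sigma(y_n+2x_n).$$
With (4.3) and (4.4), this yields
$$x_{n+1}\le\big(1-(1-\kappa)\sigma\big)x_n+\sigma y_n,\qquad y_{n+1}\le\Big(1-\frac1{6T}+\sigma\Big)y_n+2\sigma x_n .$$
Let $\lambda=(1-\kappa)/4$. The bound on $\sigma$ implies $\sigma(\lambda^{-1}+1+2\lambda)\le1/(6T)$, and therefore
$$x_{n+1}+\lambda y_{n+1}\le(1-2\lambda\sigma)(x_n+\lambda y_n).$$
As $\|u^{n+1}-u\|\le\lambda^{-1}(x_n+\lambda y_n)$ and $y_0\le\gamma(u^0,u^0)$, we obtain (4.2). □

The range $\kappa<1$ cannot be enlarged. In a Hilbert space, take $F(v)=\frac12\|v\|^2$ and $\varphi(z,v)=-(z,v)$. Then $\kappa=1$, and every point of $K$ solves (3.1).

## 5 Convergence conditions for the one- and two-level methods

We now take the finite element setting of Section 5 of [1], with the $H^1$ norm $\|\cdot\|_1$. Disjoint subdomains are grouped by color, so that $m$ is the number of colors. The letter $C$ denotes constants that depend only on the dimension and on the shape constants introduced below.

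### 5.1 One-level methods

Let $\mathcal T_h$ be a shape-regular simplicial mesh of a bounded domain $\Omega\subset\mathbf R^d$, with nodes $x_k$. Let $\Omega=\bigcup_{i=1}^m\Omega_i$, where the open sets $\Omega_i$ are resolved by the mesh and have overlap parameter $\delta$. This means that there are continuous piecewise linear functions $\theta_i$ with
$$0\le\theta_i\le1,\qquad\sum_i\theta_i=1,\qquad\theta_i=0\ \text{ in }\Omega\setminus\Omega_i,\qquad|\nabla\theta_i|\le C/\delta.\tag{5.1}$$
Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and let $V_h^i$ consist of those that vanish in $\Omega\setminus\Omega_i$. We denote nodal interpolation by $L_h$. As in [1], the nonempty closed convex set $K_h\subset V_h$ has the following property, which holds for one- and two-obstacle constraints.

**Property 5.1.** *If $v,w\in K_h$ and $\theta$ is continuous and piecewise $C^1$ with $0\le\theta\le1$, then $L_h(\theta v+(1-\theta)w)\in K_h$.*

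The non-differentiable term has the form
$$\varphi(z,v)=\sum_k\phi_k(z,v(x_k)),\qquad\phi_k(z,\cdot):\mathbf R\to\mathbf R\ \text{ convex},\tag{5.2}$$
which includes the forms (5.8) and (5.26) of [1].

Our only additional hypothesis is geometric. It says that the overlaps have width at most of order $\delta$.

**Property 5.2.** *There is a shape constant $C_1\ge1$ with the following property. If $\Omega'$ is a connected component of $\Omega_j$, and $x\in\Omega'$ also belongs to some $\Omega_i$ with $i\ne j$, then the ball $B(x,C_1\delta)$ satisfies $|B(x,C_1\delta)\setminus\Omega'|\ge\delta^d/C_1$.*

This is the case, for example, when the subdomains are obtained by extending the boxes of a nonoverlapping Cartesian partition by layers of width comparable to $\delta$.

**Proposition 5.1.** *Suppose that (5.1), (5.2) and Properties 5.1 and 5.2 hold. Then $V=V_h$, $V_i=V_h^i$ and $K=K_h$ satisfy Assumptions 2.1 and 2.2 with*
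$$C_0=Cm(1+1/\delta),\qquad C_*=Cm.$$

*Proof.* We use the decomposition of [1], namely $P_iv=L_h(\theta_iv)$. For $v,w\in K_h$,
$$w+P_i(v-w)=L_h(\theta_iv+(1-\theta_i)w)\in K_h.$$
At each node, convexity gives
$$\phi_k\big(z,(w+P_i(v-w))(x_k)\big)\le\theta_i(x_k)\,\phi_k(z,v(x_k))+(1-\theta_i(x_k))\,\phi_k(z,w(x_k)).$$
Summing over $i$ and $k$, we obtain (2.4).

By scaling on each element, $L_h$ is uniformly $H^1$-stable on continuous piecewise quadratic functions. Hence
$$\|P_iy\|_1\le C\big(\|y\|_1+\|y\nabla\theta_i\|_{L^2(\Omega)}\big)\qquad\text{for }y\in V_h,\tag{5.3}$$
which gives the value of $C_0$.

Now let $y\in V_h^j$ and $O_j=\Omega_j\cap\bigcup_{i\ne j}\Omega_i$. In $\Omega_j\setminus O_j$ we have $\theta_j=1$, and the other $\theta_i$ vanish. Thus $y\nabla\theta_i=0$ almost everywhere outside $O_j$, for every $i$.

Let $\Omega'$ be a component of $\Omega_j$. The extension of $y|_{\Omega'}$ by zero belongs to $H^1(\mathbf R^d)$. Choose a maximal $\delta$-separated subset of $O_j\cap\Omega'$. The balls of radius $C_1\delta$ centered at its points cover $O_j\cap\Omega'$ with multiplicity at most $C$. By Property 5.2, the extension vanishes on a fixed fraction of each ball. Applying the Poincaré inequality on each ball, and summing over balls and components, we get
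$$\|y\|_{L^2(O_j)}\le C\delta\|\nabla y\|_{L^2(\Omega)}.$$

By (5.1) and (5.3), it follows that $\|P_iy\|_1\le C\|y\|_1$ for all $y\in V_h^j$ and all $i,j$. Therefore
$$\sum_i\Big\|P_i\sum_jy_j\Big\|_1^2\le Cm^2\sum_j\|y_j\|_1^2,$$
which is (2.5). □

Theorem 3.1(ii) now gives the following result.

**Corollary 5.1.** *Let the hypotheses of Proposition 5.1 hold, and let $F$ and $\varphi$ satisfy (2.1) and (2.3). There is a constant $C$, independent of $h$, $\delta$, $r$ and the number of subdomains, such that Algorithms 3.1 and 3.2 converge from every $u^0\in K_h$ whenever*
$$\frac c\alpha\le\frac1{Cm}\sqrt{\frac\alpha\beta}.\tag{5.4}$$
*The estimate (3.7) then holds with $T\le Cm^3\Lambda(1+1/\delta)^2/r$.*

For example, let $\varphi(z,v)=\sum_ks_k\,g(z(x_k))\,|v(x_k)|$, where the $s_k$ are the lumped mass weights and $g\ge0$ is Lipschitz. Then $c\le C\operatorname{Lip}(g)$. If $F$ satisfies (2.1) on $H_0^1(\Omega)$ and the number of colors is fixed, a single bound on $\operatorname{Lip}(g)$ ensures (5.4) for all meshes and decompositions with the given shape constants.

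No better estimate of $C_0$ could give this conclusion through (1.1). If the subdomains have diameter at most $H$, the Friedrichs inequality and Assumption 2.1 imply $\|v-w\|_{L^2(\Omega)}\le CHC_0\|v-w\|_1$ for all $v,w\in K_h$. Already for $K_h=V_h$, this forces $C_0\to\infty$ as $H\to0$.

### 5.2 Two-level methods

We add a coarse space $V_0\subset V_h$, so that there are $m+1$ subspaces. Suppose first that, for all $z,v\in K_h$ and $v_0\in V_0$,
$$v+v_0\in K_h,\qquad\varphi(z,v+v_0)=\varphi(z,v)+\langle f(z),v_0\rangle,\tag{5.5}$$
where $f(z)\in V_0'$. This holds if the coarse functions vanish at every node that carries a constraint or a non-affine $\phi_k(z,\cdot)$.

**Proposition 5.2.** *Under the hypotheses of Proposition 5.1 and (5.5), the subspaces $V_0,V_h^1,\dots,V_h^m$ satisfy Assumption 2.1, and they satisfy Assumption 2.2 with $C_*=Cm$. Hence, if (2.1) and (2.3) hold, the two-level Algorithms 3.1 and 3.2 converge under a condition of the form (5.4).*

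*Proof.* Assumption 2.1 holds with a zero coarse component.

For $y\in V_h$, let $y=\sum_{j=0}^m\Pi_jy$ be the decomposition over the $m+1$ subspaces that minimizes $\sum_j\|\Pi_jy\|_1^2$. The maps $\Pi_j$ are linear. Put $\tilde P_0=\Pi_0$ and $\tilde P_i=P_i(I-\Pi_0)$ for $i\ge1$.

Given $v,w\in K_h$, let $v_0=\Pi_0(v-w)$. By (5.5), $w+v_0$ and $v-v_0$ belong to $K_h$, and
$$\varphi(z,w+v_0)+\varphi(z,v-v_0)=\varphi(z,w)+\varphi(z,v).$$
Together with (2.4) for the one-level decomposition of the pair $(w,v-v_0)$, this shows that $(\tilde P_i(v-w))_{i=0}^m$ is admissible.

Finally, for $y=\sum_{j=0}^my_j$, Proposition 5.1 and the minimality of $(\Pi_jy)$ give
$$\sum_{i=0}^m\|\tilde P_iy\|_1^2\le\|\Pi_0y\|_1^2+Cm^2\sum_{j=1}^m\|\Pi_jy\|_1^2\le Cm^2\sum_{j=0}^m\|y_j\|_1^2 .$$
The last statement follows from Theorem 3.1(ii). □

**Remark 5.1.** Consider the standard coarse space of mesh size $H$, under the hypotheses of Section 5.2 of [1] and without (5.5). Proposition 5.2 of that paper gives Assumption 2.1 with
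$$C_0=C(m+1)(1+H/\delta)\,C_d(H,h),$$
where $C_d(H,h)$ equals $1$, $(1+\ln(H/h))^{1/2}$ and $(H/h)^{1/2}$ for $d=1,2,3$, respectively. Theorem 3.1(i) applies with this constant. By Theorem 4.1, the relaxed two-level method converges geometrically for every $c<\alpha$, and the mesh parameters enter only the choice of $\sigma$ and the rate. We have not proved a mesh-independent condition for the unrelaxed two-level algorithms in this generality. Proposition 4.1 shows that, for Algorithm 3.2, such a condition cannot follow from Assumption 2.1 alone.
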